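# Limits of Preferential Compressive Sensing using a Conservation Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Abdi and Fekri design sensing matrices that favor the high-priority blocks of a signal, and every measurement in their design mixes the blocks. We study how much mixing can save, over all real matrices and all decoders. The signal has a fixed number $J$ of blocks, and block $j$ has length $n_j$ and lies within $\ell_2$ distance $\tau_j>0$ of a $k_j$-sparse vector, where $k_j\to\infty$ and $n_j/k_j\to\infty$.

Suppose that, for every such signal, each entry of block $j$ of magnitude at least $\alpha_j$ must appear in a short list with probability tending to one. For fixed $s_j=k_j\alpha_j^2/\tau_j^2$, the least number of noiseless measurements is
$$(1+o(1))\sum_{j=1}^J\frac{2k_j\log(n_j/k_j)}{W(s_j)},$$
where $W$ is the Lambert function. A block-diagonal Gaussian matrix with exhaustive decoding attains this number, so mixing saves nothing to first order. If instead block $j$ must have $\ell_2$ error at most $C_j\tau_j$, with fixed $C_j\ge2$, mixing asymptotically saves at most a factor $4$, and this factor tends to $1$ as all $C_j$ grow. The lower bounds follow from an exact identity for Kullback–Leibler divergences.

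In contrast, for very sparse spikes of known amplitude on a Gaussian background, mixing can save a factor arbitrarily close to $J$. We find the exact noiseless threshold for this prior and attain it with sparse $\{0,\pm1\}$ matrices and message passing.

## 1 Introduction

Consider the measurements
$$y=Ax+w,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ is the sensing matrix, $x\in\mathbb R^n$ is the signal, and $w\sim\mathcal N(0,\sigma^2I)$ with $\sigma\ge0$. Often $x$ consists of blocks of unequal importance, such as the wavelet bands of an image.

Zhang, Abdi and Fekri [1] design sparse matrices for (1) with a heuristic form of density evolution (DE). For *regular sensing*, where all entries matter equally, their recursion gives the condition $m\ge c_0k\log(n/k)$ with an unspecified $c_0$. For *preferential sensing*, they connect each measurement to both a high-priority and a low-priority block and minimize $m$ over the degree distributions. Their baseline is a regular matrix.

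Another natural baseline is to measure each block separately. Without noise, this costs at most a factor $J$ for $J$ blocks, because the output of $\mathrm{diag}(A_1,\dots,A_J)$ determines that of $[A_1,\dots,A_J]$. We ask where between $1$ and $J$ the true saving lies, and what the best constant $c_0$ is.

**Related work.** For one block, Do Ba, Indyk, Price and Woodruff [2] proved that stable recovery needs $\Omega(k\log(n/k))$ measurements, even with a randomized matrix. Price and Woodruff [3, 4] obtained the dependence on the approximation factor from the capacity of the Gaussian channel. Locating the large entries is the heavy hitters problem, for which sketches and lower bounds are known up to constant factors [5, 6, 7]. Explicit constants for support recovery in Gaussian noise appear in [8, 9, 10]. For exactly sparse signals the logarithm is unnecessary without noise [11]. For several blocks, Guo and Davies [12] optimize the allocation of separate measurements, and [13] gives sufficient conditions under sparsity in levels.

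Applying a one-block lower bound to each block gives only the *maximum* of the $J$ costs. To our knowledge, neither the *sum* nor the sharp one-block constants below were known for arbitrary matrices. The spike-plus-Gaussian prior used in capacity arguments does not give the sum, as Sec. 5 shows.

We borrow several ideas. Hard signals with geometrically decaying amplitudes come from [2]. Our integration by parts is the Stein identity for self-decomposable laws [14]. Sec. 5 uses the multiple-access view of sparse recovery [8], its duality with broadcasting [15], and the exponential power allocation of Joseph and Barron [16].

**Contributions.** The number of blocks is fixed, and the measurement counts are asymptotic in the sparse limit of Sec. 2.

- **Regular sensing.** We prove a conservation law for every finite matrix. It yields the sharp constant for locating large entries: $2/W(s)$ under an $\ell_2$ tail bound, and $1$ under an $\ell_1$ bound.
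- **Preferential sensing.** For worst-case approximately sparse signals, the costs of the blocks add. This is exact to first order for locating large entries. For $\ell_2$ recovery with approximation factors at least $2$, it holds within a factor $4$, whatever $J$ is.
- **Known amplitudes.** For a two-level prior, we find the exact noiseless threshold and a degree distribution that attains it. Here the saving from mixing can approach $J$.

Our lower bounds allow any $\sigma\ge0$, while the constructions take $\sigma=0$. The worst-case constructions use dense blocks and exhaustive search.

**Organization.** Sec. 2 states the problem. Secs. 3 and 4 treat regular and preferential sensing, Sec. 5 treats the two-level prior, and Sec. 6 concludes. The theorems are proved in the appendices.

## 2 Problem Description

Partition the coordinates into blocks $B_1,\dots,B_J$ of sizes $n_j$, and write $x^{(j)}$ for the restriction of $x$ to $B_j$. Let $\mathrm{tail}_t(v)$ be the $\ell_2$ norm of $v$ after its $t$ largest entries in magnitude are removed.

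Block $j$ has a sparsity $k_j$ and a threshold $\alpha_j>0$, and we put $L_j=\log(n_j/k_j)$. A signal is *admissible* if each block obeys the model assigned to it:

- **Tail model.** $\mathrm{tail}_{k_j}(x^{(j)})\le\tau_j$, where $\tau_j>0$. We put $s_j=k_j\alpha_j^2/\tau_j^2$.
- **$\ell_1$ model.** $\|x^{(j)}\|_1\le k_j\alpha_j$.

A *scheme* is a random pair of an $m\times n$ real matrix and a decoder, drawn independently of the signal. It may depend on all the parameters, including the $\tau_j$. We consider two tasks with failure probability $\delta$:

- **Detection.** The decoder outputs lists $\widehat S_j\subseteq B_j$ with $|\widehat S_j|\le k_jL_j$. For every admissible $x$ and every $i\in B_j$ with $|x_i|\ge\alpha_j$, we require $\mathbb P(i\in\widehat S_j)\ge1-\delta$.
- **Estimation** (tail model only). The decoder outputs $\widehat x$. For every admissible $x$ and every $j$, we require $\mathbb P(\|\widehat x^{(j)}-x^{(j)}\|\le C_j\tau_j)\ge1-\delta$.

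A higher priority corresponds to a smaller $\alpha_j$ or $C_j$.

**Notations.** Unless stated otherwise, $o(1)$ refers to the limit in which all $k_j$ and $L_j$ tend to infinity, at arbitrary relative rates, with $J$, $s_j$ and $C_j$ fixed. Logarithms are natural, and $W(s)$ is defined by $W(s)e^{W(s)}=s$. The norm $\|\cdot\|$ is the Euclidean or operator norm. We write $a_i$ for column $i$ of $A$, $e_i$ for the $i$th unit vector, and $v_T$ for $v$ with the entries outside $T$ set to zero. Finally, $D(U\|V)$ is the Kullback–Leibler divergence between the laws of $U$ and $V$, and $h$ is the binary entropy.

## 3 Limits for Regular Sensing

### 3.1 Conservation law

Let $\nu_1,\dots,\nu_n$ be finite measures on $\mathbb R$ with finite second moments. Let $\Pi_i$ be independent Poisson processes on $(0,\infty)\times\mathbb R$ with intensities $dt\otimes\nu_i(db)$. Define a random signal by
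$$X_i=\sum_{(t,b)\in\Pi_i}b\,e^{-t}.\tag{2}$$
Thus each entry is a sum of past jumps, each of which has decayed exponentially with its age.

**Theorem 1.** *Let $A$ be any $m\times n$ real matrix, let $\sigma\ge0$, and put $Y=AX+w$. Then*
$$\sum_{i=1}^n\int D(Y+ba_i\,\|\,Y)\,\nu_i(db)\le m.\tag{3}$$
*If $\sigma>0$, the left side equals $\sigma^{-2}\,\mathbb E\|AX-\mathbb E[AX\mid Y]\|^2$.*

The $i$th term measures how visible a new jump in coordinate $i$ is. All coordinates draw on one budget of size $m$, however the matrix mixes or scales them.

*Remark.* This is a non-Gaussian counterpart of the fact that leverage scores sum to the rank. The Laplacian prior of [1] is the case $\nu_i(db)=\beta e^{-\beta|b|}db$. We will use measures of small mass, for which $X$ is approximately sparse.

### 3.2 Sensing matrix design

The next result supplies our worst-case upper bounds. Given $\kappa>0$ and $M\ge1$, define
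$$\mathcal E(x)=\min_{0\le t\le\lceil M\kappa\rceil}e^{2t/\kappa}\,\mathrm{tail}_t(x)^2.\tag{4}$$

**Theorem 2.** *Fix $M\ge1$ and $\eta\in(0,1)$. Let $\sigma=0$, $\kappa\to\infty$ and $L=\log(n/\kappa)\to\infty$. Each of the following is achieved by a standard Gaussian matrix with at most $(1+\eta)\kappa L$ rows, uniformly in $x\in\mathbb R^n$.*

*(i) With probability $1-o(1)$, the decoder returns $\widehat x$ with $\|\widehat x-x\|^2\le(1+\eta)\mathcal E(x)$.*

*(ii) The decoder returns a list of $O(\kappa)$ indices. Any given $i$ with $x_i^2>(1+\eta)\,2\mathcal E(x)/\kappa$ is on the list with probability $1-o(1)$.*

### 3.3 Example of regular sensing with one block

For $J=1$, Thm. 3 below shows that noiseless detection with vanishing failure probability costs
$$m=(c_0+o(1))\,k\log(n/k),\qquad c_0=\begin{cases}2/W(s)&\text{in the tail model},\\ 1&\text{in the }\ell_1\text{ model}.\end{cases}\tag{5}$$

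Informally, the two theorems meet for the following reason. Let each $\nu_i$ be a point mass of weight $\kappa/n$ at $\alpha$. The sorted entries of $X$ are then close to $\alpha e^{-t/\kappa}$, $t=1,2,\dots$. Detecting a new jump takes a divergence of about $L$, so Thm. 1 forces about $\kappa L$ rows. On the same sequence, $2\mathcal E/\kappa\approx\alpha^2$, which is the threshold in Thm. 2(ii). The constant (5) corresponds to the largest $\kappa$ for which this sequence is admissible.

## 4 Limits for Preferential Sensing

### 4.1 Detection

Put $c_j=2/W(s_j)$ if block $j$ follows the tail model, and $c_j=1$ if it follows the $\ell_1$ model.

**Theorem 3.** *(i) For any $\sigma\ge0$, every detection scheme with failure probability $\delta$ has*
$$m\ge(1-\delta-o(1))\sum_{j=1}^Jc_jk_jL_j.$$
*This holds even if the scheme only has to handle nonnegative signals.*

*(ii) For $\sigma=0$ and any fixed $\eta>0$, a block-diagonal Gaussian matrix with at most $(1+\eta)\sum_jc_jk_jL_j$ rows achieves failure probability $o(1)$.*

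Hence, for this task, no choice of degree distributions, weights or spatial coupling improves on separate sensing to first order. The theorem also gives the optimal allocation, which is $c_jk_jL_j$ rows for block $j$.

### 4.2 Estimation

The experiments in [1] report the $\ell_2$ error. For this criterion, define
$$\psi(C)=\sup_{\omega>0}\frac2\omega\left(1-(1+C^2)e^{-\omega}\right).$$

**Theorem 4.** *Fix $C_1,\dots,C_J>1$.*

*(i) For any $\sigma\ge0$, every estimation scheme with failure probability $\delta$ has*
$$m\ge(1-\delta-o(1))\sum_{j=1}^J\psi(C_j)\,k_jL_j.$$

*(ii) For $\sigma=0$ and any fixed $\eta>0$, a block-diagonal Gaussian matrix with at most $(1+\eta)\sum_jk_jL_j/\log C_j$ rows achieves failure probability $o(1)$.*

*(iii) We have $\psi(C)\log C\ge1/4$ for $C\ge2$, and $\psi(C)\log C\to1$ as $C\to\infty$.*

We do not determine the exact constant for estimation at fixed $C_j$.

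## 5 Example of Preferential Sensing with a Two-Level Prior

The hard signals above have entries at every scale. We now show that mixing does help when the amplitudes are known. Let the entries of block $j$ be
$$x_i=\sqrt{s_j}\,u_i+\sqrt\epsilon\,g_i,\qquad u_i\sim\mathrm{Bernoulli}(\epsilon),\quad g_i\sim\mathcal N(0,1),\tag{6}$$
with all variables independent. Here $k_j\approx\tau_j^2\approx\epsilon n_j$ and the spikes have size about $\sqrt{s_j}$, so $s_j$ keeps its earlier meaning. A scheme has *error $\delta$* if, in each block $j$, it misidentifies at most $\delta\epsilon n_j$ of the $u_i$ in expectation.

Order the blocks so that $s_1\le\dots\le s_J$, and put $L=\log(1/\epsilon)$. Fix loads $r_j>0$ and let $n_j=\lfloor r_jm/(2\epsilon L)\rfloor$. With $R_j=r_1+\dots+r_j$ and $R_0=0$, define
$$\Gamma(r)=\sum_{j=1}^J\frac{e^{R_j}-e^{R_{j-1}}}{s_j}.$$

**Theorem 5.** *(i) If $\Gamma(r)>1$, there is $\delta>0$ such that, for all small $\epsilon$ and then all large $m$, no scheme has error $\delta$.*

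*(ii) If $\Gamma(r)<1$, $\sigma=0$ and $\delta>0$, then error $\delta$ is achievable for all small $\epsilon$ and then all large $m$. The matrix has entries in $\{0,\pm1\}$ and column degrees $O(L)$, and the decoder uses $O(1)$ rounds of message passing.*

The set $\Gamma(r)\le1$ is the capacity region of a Gaussian broadcast channel with signal-to-noise ratios $s_j$ and rates $r_j/2$; see [15]. In our construction, the variable degrees of each block are spread evenly over a geometric progression, up to rounding.

**Corollary 6.** *For the prior (6) with $\sigma=0$, in the limit of vanishing $\epsilon$ and error, separate sensing can need $J-\eta$ times as many rows as a sparse mixed matrix, for any $\eta>0$.*

*Proof.* By Thm. 5 for one block, separate sensing asymptotically needs $m\sum_jr_j/\log(1+s_j)$ rows. Take $r_j=K^j$ and $s_j=2Je^{R_j}$. Then $\Gamma(r)\le1/2$, so $m$ mixed rows suffice. As $K\to\infty$, every ratio $r_j/\log(1+s_j)$ tends to $1$. ∎

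For a moderate instance, take $s=(10,10^4)$ and $r=(\log10,\log100)$. Then $\Gamma(r)=0.999$, and separate sensing needs about $1.46m$ rows.

## 6 Conclusions

In the sparse limit, the benefit of mixing blocks depends on what is known about the amplitudes. For worst-case approximately sparse signals, the costs of the blocks add exactly for detection, and within a factor $4$ for estimation with $C_j\ge2$. For the two-level prior, a sparse design analyzed by DE is optimal among all matrices and can save nearly the largest possible factor $J$. We leave open whether sparse matrices with efficient decoders attain the constants in Thm. 3.

## Appendix A: Proof of Thm. 1

We use Mecke's formula [17, Thm. 4.1]. For a Poisson process $\Pi$ with $\sigma$-finite intensity $\mu$, it states that
$$\mathbb E\sum_{z\in\Pi}F(z,\Pi)=\int\mathbb E\,F(z,\Pi\cup\{z\})\,\mu(dz),$$
provided $F\ge0$ or the right side converges absolutely.

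**Part I: $\sigma>0$.** The vector $X$ has finite second moments, and $Y$ has a smooth positive density $p$. Put $f=-\log p$. Differentiating the Gaussian convolution gives
$$\nabla f(y)=\sigma^{-2}\,\mathbb E[w\mid Y=y].\tag{7}$$
Conditioning on $Y=y$ reweights the law of $X$ by a decreasing function of $\|y-AX\|$, which cannot increase the mean of that quantity. Hence $\sigma^2\|\nabla f(y)\|\le\|y\|+\mathbb E\|AX\|$, and all integrals below converge absolutely.

Mecke's formula and the substitution $u=be^{-t}$ give
$$\begin{aligned}\mathbb E\big[X_i\langle a_i,\nabla f(Y)\rangle\big]&=\int\!\!\int_0^\infty be^{-t}\,\mathbb E\langle a_i,\nabla f(Y+be^{-t}a_i)\rangle\,dt\,\nu_i(db)\\&=\int\mathbb E\big[f(Y+ba_i)-f(Y)\big]\,\nu_i(db).\end{aligned}$$
The last expectation is $\mathbb E\log\frac{p(Y)}{p(Y+ba_i)}=D(Y+ba_i\|Y)$. Summing over $i$ and using (7), the left side of (3) equals
$$\sigma^{-2}\,\mathbb E\big\langle Y-w,\mathbb E[w\mid Y]\big\rangle=m-\sigma^{-2}\,\mathbb E\big\|\mathbb E[w\mid Y]\big\|^2\le m,$$
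because $\mathbb E\langle Y,w\rangle=m\sigma^2$. This quantity also equals $\sigma^{-2}\mathbb E\|w-\mathbb E[w\mid Y]\|^2$. Since $w=Y-AX$, the stated identity follows.

**Part II: $\sigma=0$.** Let $\sigma\downarrow0$ in Part I. Both arguments of each divergence converge weakly, and the divergence is jointly lower semicontinuous. Fatou's lemma gives (3). ∎

## Appendix B: Proof of Thm. 2

For every $t\ge1$ we have
$$\binom nt\le e^{tL}(e\kappa/t)^t\le e^{tL+\kappa}.\tag{8}$$
An $m\times K$ standard Gaussian matrix has norm above $\sqrt m+\sqrt K+u$ with probability at most $e^{-u^2/2}$ [18]. Let $G$ be an $m\times n$ standard Gaussian matrix, and let $G_T$ consist of its columns in $T$. By (8), for any given $K$, with probability at least $1-e^{-\kappa}$,
$$\|G_T\|\le\sqrt m+\sqrt K+\sqrt{2KL+4\kappa}\qquad\text{for all }|T|\le K.\tag{9}$$

**Part I: estimation.** Put $N=\lceil M\kappa\rceil$, $m=\lceil\kappa L\rceil$ and $y=Gx$. Let $P_T^\perp$ project onto the orthogonal complement of the range of $G_T$. The decoder first finds
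$$\widehat T\in\operatorname*{argmin}_{|T|\le N}\ e^{|T|/\kappa}\|P_T^\perp y\|.$$
Note that $P_T^\perp y=P_T^\perp Gx_{T^c}$. Fix a small $\zeta>0$. We show that, with probability $1-o(1)$, every $T$ with $|T|\le N$ satisfies
$$\|P_T^\perp y\|\ge(1-\zeta)e^{-|T|/\kappa}\|Gx_{T^c}\|,\tag{10}$$
$$(1-\zeta)\sqrt m\,\|x_{T^c}\|\le\|Gx_{T^c}\|\le(1+\zeta)\sqrt m\,\|x_{T^c}\|.\tag{11}$$

*Proof of (10).* We may assume $t=|T|\ge1$ and $x_{T^c}\ne0$. Since $Gx_{T^c}$ is isotropic and independent of $G_T$, the ratio $\|P_T^\perp y\|^2/\|Gx_{T^c}\|^2$ is distributed as $U/(U+V)$, with independent $U\sim\chi^2_{m-t}$ and $V\sim\chi_t^2$. For $0<u<1$, Chernoff's bound with $2\lambda u=1-t/m$ gives
$$\mathbb P\big((1-u)U\le uV\big)\le(1+2\lambda(1-u))^{-\frac{m-t}2}(1-2\lambda u)^{-\frac t2}\le u^{\frac{m-t}2}e^{\frac m2h(t/m)}.$$
Take $u=(1-\zeta)^2e^{-2t/\kappa}$. By (8), the probability that (10) fails for some $T$ is at most
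$$\sum_{t=1}^N(1-\zeta)^{m-t}\exp\!\Big(\kappa+\frac{t^2}{\kappa}+\frac m2h(t/m)\Big)=(1-\zeta)^me^{o(m)}=o(1).$$

*Proof of (11).* Let $Q$ be a large fixed integer, and let $H$ index the $(Q+1)N$ largest entries of $x$. There are $e^{o(m)}$ subsets $I\subseteq H$. By chi-square concentration, with probability $1-o(1)$ all of them satisfy
$$\big|\,\|Gx_{I^c}\|-\sqrt m\,\|x_{I^c}\|\,\big|\le\tfrac\zeta2\sqrt m\,\|x_{I^c}\|.$$
Given $T$, put $I=T\cap H$. Then $x_{T^c}=x_{I^c}-x_{T\setminus H}$, and
$$\|x_{T\setminus H}\|^2\le\|x_{H\setminus T}\|^2/Q\le\|x_{T^c}\|^2/Q.$$
By (9) with $K=N$, we have $\|Gx_{T\setminus H}\|\le c_M\sqrt{m/Q}\,\|x_{T^c}\|$, where $c_M$ depends only on $M$. For large $Q$, the triangle inequality gives (11).

Now compare $\widehat T$ with the set of the $t$ largest entries, where $t$ attains (4). By (10) and (11),
$$\|x_{\widehat T^c}\|\le\frac{1+\zeta}{(1-\zeta)^2}\sqrt{\mathcal E(x)}.$$
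Finally, take $m'=\lceil\kappa\sqrt L\rceil$ fresh Gaussian rows, and let $\widehat x$ be the least-squares fit to them supported on $\widehat T$. The mean of an inverse Wishart matrix gives
$$\mathbb E\big[\|\widehat x-x_{\widehat T}\|^2\,\big|\,\widehat T\big]=\frac{|\widehat T|}{m'-|\widehat T|-1}\|x_{\widehat T^c}\|^2=o(1)\,\|x_{\widehat T^c}\|^2.$$
Markov's inequality proves (i). The construction uses $(1+o(1))\kappa L$ rows, and $\widehat x$ is $N$-sparse.

**Part II: detection.** Fix an integer $F$ with $F/(F-1)<1+\eta$. Let $G$ now consist of $F$ equal groups of rows $G^1,\dots,G^F$, just large enough that any $F-1$ groups suffice for Part I. The total number of rows satisfies $\kappa L\le m\le(1+\eta)\kappa L$.

For each group $b$, compute $\widehat x^b$ from the other groups and put $v^b=x-\widehat x^b$. Then $v^b$ is independent of $G^b$. With probability $1-o(1)$, we have $\|v^b\|^2\le(1+\eta/2)\mathcal E(x)$ for all $b$.

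The decoder can compute the residuals $G^bv^b$. It stacks them into a vector $r$ and forms $z=G^\top r/m$. Its list consists of the supports of all the $\widehat x^b$ and the indices of the $K=\lceil Q\kappa\rceil$ largest entries of $z$, where $Q$ is a large constant.

Fix $i$ as in (ii). Given $v^b$, the $i$th entry of $(F/m)(G^b)^\top G^bv^b$ has mean $v_i^b$ and variance at most $2F\|v^b\|^2/m$. When $v^b$ satisfies the bound above, this variance is $O(x_i^2/L)$. Also, $\|G^bv^b\|^2$ is distributed as $\|v^b\|^2\chi^2_{m/F}$. Hence, with probability $1-o(1)$,
$$\Big|z_i-\frac1F\sum_bv_i^b\Big|=o(|x_i|),\qquad\|r\|^2\le(1+\eta/2+o(1))\,m\,\mathcal E(x).$$

Suppose that these bounds and (9) hold, and that $i$ is not listed. Then $v_i^b=x_i$ for every $b$, so $|z_i|\ge(1-o(1))|x_i|$. The set $T$ of the $K$ largest entries of $z$ therefore satisfies
$$(1-o(1))\sqrt K\,|x_i|\le\|z_T\|\le\frac{\|G_T\|\,\|r\|}m\le\big(1+Q^{-1/2}+o(1)\big)\sqrt{\frac{2KL(1+\eta/2)\mathcal E(x)}m}.$$
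Since $m\ge\kappa L$, this contradicts the assumption on $x_i$ when $Q$ is large. ∎

## Appendix C: Proofs of Thms. 3 and 4

### C.1 Supporting lemmas

Write $\widehat S_j(x)$ for the list produced when the signal is $x$.

**Lemma 7.** *Suppose $\nu_i$ has mass $\kappa_j/n_j$ for each $i\in B_j$. For a scheme with lists of sizes at most $k_jL_j$, put*
$$q_j=\frac1{\kappa_j}\sum_{i\in B_j}\int\mathbb P\big(i\in\widehat S_j(X+be_i)\big)\,\nu_i(db).$$
*Then $m\ge\sum_j\kappa_j\big(q_j(L_j-\log L_j)-1\big)$.*

*Proof.* For any set $E$ and any $\lambda\ge0$, the Donsker–Varadhan inequality with test function $\lambda\mathbf 1_E$ gives
$$D(U\|V)\ge\lambda\,\mathbb P(U\in E)-e^\lambda\,\mathbb P(V\in E).$$
Condition on the scheme. Apply this to each term of (3), where $E$ is the set of observations for which $i$ is listed and $e^\lambda=n_j/(k_jL_j)$. The negative terms of block $j$ total at most $(\kappa_j/n_j)e^\lambda k_jL_j=\kappa_j$. Now average over the scheme. ∎

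**Lemma 8.** *Consider one block of size $n$, with $\kappa\to\infty$ and $\kappa/n\to0$. Let $\beta\ge0$ have a fixed law with $\mathbb E\beta^2=1$ and $\mathbb E\beta^4<\infty$. Let each $\nu_i$ be $\kappa/n$ times the law of $\alpha\beta$, and put $V_i=\sum_{(t,b)\in\Pi_i}b^2e^{-2t}$. Then, in probability,*
$$\|X\|_1\sim\kappa\alpha\,\mathbb E\beta,\qquad\|X\|^2\sim\sum_iV_i\sim\kappa\alpha^2/2.$$
*If moreover $\kappa=2k/\omega'$ and $0<\omega<\omega'$ are fixed, then with probability $1-o(1)$,*
$$\mathrm{tail}_{k-1}(X)^2\le e^{-\omega}\kappa\alpha^2/2.$$

*Proof.* Put $\theta=\kappa/n$. The $p$th cumulant of $X_i$ is $\theta\alpha^p\mathbb E\beta^p/p$. Hence $\mathbb EX_i^2=(1+o(1))\theta\alpha^2/2$ and $\mathbb EX_i^4=O(\theta\alpha^4)$. Likewise, $V_i$ has mean $\theta\alpha^2/2$ and variance $O(\theta\alpha^4)$. Chebyshev's inequality gives the first claims.

Choose $t_0$ with $\omega<2t_0<\omega'$. The number of points in the block with $t\le t_0$ is Poisson with mean $(2t_0/\omega')k$, so it is at most $k-1$ with probability $1-o(1)$. The remaining points form a vector distributed as $e^{-t_0}X$, whose squared norm is asymptotic to $e^{-2t_0}\kappa\alpha^2/2$. ∎

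**Lemma 9.** *Every $x$ satisfies $\|x\|_1\ge(1-e^{-M})\sqrt{2\kappa\,\mathcal E(x)}$.*

*Proof.* We may assume $x_1\ge x_2\ge\dots\ge0$ and $\mathcal E=\mathcal E(x)>0$. Put $N=\lceil M\kappa\rceil$ and $\gamma=e^{-1/\kappa}$, and note that $x_N>0$. Let $g_t=\mathcal E(1-\gamma^2)\gamma^{2(t-1)}$ for $t\le N$, and $g_t=0$ otherwise. By (4), $\sum_{t>u}g_t\le\sum_{t>u}x_t^2$ for every $u\ge0$.

Summation by parts against the nondecreasing weights $1/x_{\min(t,N)}$ gives $\sum_{t\le N}g_t/x_t\le\|x\|_1$. By Cauchy–Schwarz,
$$\|x\|_1\ge\sum_{t\le N}\sqrt{g_t}=(1-\gamma^N)\sqrt{\mathcal E\,\frac{1+\gamma}{1-\gamma}}.$$
Finally, $\gamma^N\le e^{-M}$ and $\frac{1+\gamma}{1-\gamma}=\coth\frac1{2\kappa}\ge2\kappa$. ∎

### C.2 Proof of Thm. 3

**Part I: lower bound.** Fix $\zeta>0$ and put $\kappa_j=c_jk_j/(1+\zeta)$. In block $j$, use the prior of Lemma 8 with $\beta=1$ and $\alpha=\alpha_j$. The following bounds hold in all blocks with probability $1-o(1)$.

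- In the tail model, take $\omega=W(s_j)$ and $\omega'=(1+\zeta)\omega$. Then
$$\mathrm{tail}_{k_j-1}(X^{(j)})^2\le\frac{k_j\alpha_j^2}{\omega'e^{\omega}}=\frac{\tau_j^2}{1+\zeta}.$$
- In the $\ell_1$ model, $\|X^{(j)}\|_1\le(k_j-1)\alpha_j$.

On this event, for every $j$ and $i\in B_j$, the signal $X+\alpha_je_i$ is admissible and nonnegative, and its $i$th entry is at least $\alpha_j$. Hence $q_j\ge1-\delta-o(1)$. Apply Lemma 7 and let $\zeta\downarrow0$.

**Part II: upper bound.** Apply Thm. 2(ii) to each block separately with $\kappa=(1+\zeta)c_jk_j$. Then $\log(n_j/\kappa)\sim L_j$, and the list eventually has at most $k_jL_j$ entries. It suffices to bound $2\mathcal E(x^{(j)})/(\kappa\alpha_j^2)$ by a constant below $1$.

- In the tail model, put $\omega=2k_j/\kappa<W(s_j)$ and take $M\ge\max(1,\omega/2)$. Choosing $t=k_j$ in (4) bounds the ratio by $\omega e^\omega/s_j<1$.
- In the $\ell_1$ model, Lemma 9 bounds the ratio by $\big((1+\zeta)(1-e^{-M})\big)^{-2}$, which is below $1$ for large $M$.

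Take $\zeta$ small, and then take the parameter $\eta$ of Thm. 2 small. ∎

### C.3 Proof of Thm. 4

**Part I: lower bound.** We describe the prior of each block, dropping the index $j$. Fix $\omega'>\omega>\log(1+C^2)$. Put $\kappa=2k/\omega'$, and choose $\alpha$ so that $\kappa\alpha^2/2=e^\omega\tau^2$. Use Lemma 8 with $\mathbb P(\beta>u)=e^{-u^2}$. The whole signal $X$ is then admissible with probability $1-o(1)$.

Within the block, let $\widehat S$ index the $\lfloor kL\rfloor$ largest entries of $\widehat x$, and let $S$ index the $k$ largest entries of $X$. Suppose that $X$ is admissible and estimation succeeds in this block. Then $\|\widehat x_{S^c}\|\le(C+1)\tau$. Entries of $\widehat x$ outside $\widehat S$ are no larger than those in $\widehat S\setminus S$, so
$$\|\widehat x_{S\setminus\widehat S}\|^2\le\frac{k(C+1)^2\tau^2}{\lfloor kL\rfloor-k}=o(\tau^2).$$
It follows that $\|X_{S\setminus\widehat S}\|\le(C+o(1))\tau$. Since $V_i\le X_i^2$,
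$$\sum_{i\notin\widehat S}V_i\le\|X_{\widehat S^c}\|^2\le(1+C^2+o(1))\tau^2.\tag{12}$$

The summands $u=be^{-t}$ of $X_i$ form a Poisson process on $(0,\infty)$ with intensity
$$\mu(du)=\nu_i((u,\infty))\,\frac{du}u=\frac\kappa n\,e^{-u^2/\alpha^2}\,\frac{du}u.$$
Our choice of $\beta$ gives $u^2\mu(du)=(\alpha^2/2)\,\nu_i(du)$. Mecke's formula, (12) and Lemma 8 therefore yield
$$q=\frac2{\kappa\alpha^2}\,\mathbb E\sum_{i\in\widehat S(X)}V_i\ge(1-\delta-o(1))\big(1-(1+C^2)e^{-\omega}\big).$$
Apply Lemma 7 to all blocks together. Then let $\omega'\downarrow\omega$ and optimize $\omega$ in each block.

**Part II: upper bound.** Apply Thm. 2(i) to each block with $\kappa=(1+\zeta)k_j/\log C_j$ and $M\ge\max(1,\log C_j)$. Choosing $t=k_j$ in (4) gives $\mathcal E(x^{(j)})\le C_j^{2/(1+\zeta)}\tau_j^2$. Take $\zeta$ small, and then take the parameter $\eta$ of Thm. 2 small.

**Part III: the function $\psi$.** The choice $\omega=\log(2+2C^2)$ gives $\psi(C)\ge1/\log(2+2C^2)$, which is at least $1/(4\log C)$ for $C\ge2$. The choice $\omega=\log(1+C^2)+\log\log C$ gives $\liminf_{C\to\infty}\psi(C)\log C\ge1$. Conversely, the expression defining $\psi$ is positive only if $\omega>2\log C$, so $\psi(C)\log C\le1$. ∎

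## Appendix D: Proof of Thm. 5

Here $o(1)$ refers to $m\to\infty$ followed by $\epsilon\to0$.

**Part I: lower bound.** We may assume $\sigma=0$, because a decoder can add noise itself. After row operations, we may assume that $A$ has at most $m$ rows and that they are orthonormal. Then $Ag$ is standard Gaussian. Put $p_j=\mathbb E\|A_j\|_F^2/m$, where $A_j$ consists of the columns in $B_j$. Thus $\sum_jp_j\le1$.

Let $u_{\le t}$ collect the bits of the first $t$ blocks. Independence, Fano's inequality and the Gaussian maximum-entropy bound give
$$\sum_{j\le t}n_j\big(h(\epsilon)-h(\delta\epsilon)\big)\le I(u_{\le t};y\mid u_{>t},A)\le\frac m2\log\Big(1+\sum_{j\le t}p_js_j\Big).$$
The left side is $(1-\delta+o(1))mR_t/2$. Hence
$$\sum_{j\le t}p_js_j\ge e^{(1-\delta)R_t}-1-o(1).$$
Multiply by $1/s_t-1/s_{t+1}\ge0$, with $1/s_{J+1}=0$, and sum over $t$. This gives $1\ge\Gamma((1-\delta)r)-o(1)$, which is false for small $\delta$.

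**Part II: construction.** Choose the following constants in order:

- $\eta>0$ with $\Gamma((1+\eta)r)<1$;
- an integer $Q$ with $Q(1-e^{-(1+\eta)r_j/Q})\ge(1+\eta/2)r_j$ for all $j$;
- $\zeta\in(0,1/2)$ with $(1-2\zeta)^2(1+\eta/2)>1+\zeta$;
- $\Lambda$ so large that $\cosh z-1\le(1+\zeta)z^2/2$ for $|z|\le s_J/\Lambda$.

Split each block into $Q$ layers of equal size, up to rounding. Number the layers $l=1,\dots,JQ$ in block order, and write $r_{(l)},s_{(l)}$ for the parameters of the block containing layer $l$. Put
$$v_0=1,\qquad v_l=v_{l-1}e^{(1+\eta)r_{(l)}/Q},\qquad P_l=v_l-v_{l-1}.$$
Our choices give
$$\sum_l\frac{P_l}{s_{(l)}}<1,\qquad\frac{QP_l}{r_{(l)}v_l}\ge1+\frac\eta2.\tag{13}$$
Each column of layer $l$ has independent uniform signs in $d_l$ uniformly chosen rows, where
$$d_l=\left\lceil\frac{2\Lambda QP_lL}{r_{(l)}s_{(l)}}\right\rceil.$$

Decode the layers in decreasing order. Write $\partial$ for neighborhoods in the graph of $A$, and $l(i)$ for the layer of $i$. For $i$ in layer $l$, define the messages
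$$\widehat m_{b\to i}=A_{bi}\Big(y_b-\sum_{i'\in\partial b,\ l(i')>l}A_{bi'}\sqrt{s_{(l(i'))}}\;\widehat u_{i'\to b}\Big),$$
$$\widehat u_{i\to a}=\mathbf 1\Big\{\frac1{d_l-1}\sum_{b\in\partial i\setminus a}\widehat m_{b\to i}\ge(1-\zeta)\sqrt{s_{(l)}}\Big\}.$$
The estimate of $u_i$ is $\widehat u_{i\to a}$ for a uniformly chosen $a\in\partial i$.

**Part III: density evolution.** For fixed $\epsilon$, each decision depends on a neighborhood of bounded depth. As in standard DE [19], this neighborhood converges to a tree as $m\to\infty$. In that tree, a check has independent Poisson numbers of further neighbors in the layers, with means
$$\rho_l=\frac{r_{(l)}d_l}{2\epsilon LQ}=(1+o(1))\frac{\Lambda P_l}{\epsilon s_{(l)}}.$$
We show by downward induction on $l$ that $\mathbb P(\widehat u_{i\to a}\ne u_i)=o(\epsilon)$ for $i$ in layer $l$.

On the tree, $\widehat m_{b\to i}=x_i+\xi_b$, where the $\xi_b$ are i.i.d. and independent of $x_i$. Each further neighbor of $b$ in a layer $l'$ contributes to $\xi_b$ an independent uniform sign times
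$$\sqrt{s_{(l')}}\,\Delta+\sqrt\epsilon\,g,\qquad\Delta\in\{0,\pm1\}.$$
Here $\mathbb P(\Delta\ne0)$ is $\epsilon$ for $l'\le l$, and it is $o(\epsilon)$ for $l'>l$ by induction.

The variable $\Delta$ may depend on $g$. To handle this, split into the events $\{\Delta=0\}$ and $\{\Delta\ne0,\ |g|\le\epsilon^{-1/4}\}$, and the remainder, which contributes $o(\epsilon)$. For fixed $\lambda$ and $s$, this gives
$$\mathbb E\cosh\big(\lambda(\sqrt s\,\Delta+\sqrt\epsilon\,g)\big)-1\le\frac{\epsilon\lambda^2}2+\mathbb P(\Delta\ne0)\big(\cosh(\lambda\sqrt s)-1\big)+o(\epsilon).$$
Since $\xi_b$ is compound Poisson and $v_l=1+\sum_{l'\le l}P_{l'}$, the first bound in (13) implies
$$\log\mathbb E\,e^{\lambda\xi_b}\le(1+\zeta)\Lambda v_l\lambda^2/2+o(1)\qquad\text{for fixed }|\lambda|\le\sqrt{s_J}/\Lambda.$$

Let $\bar\xi$ be the mean of $d_l-1$ copies of $\xi_b$, and fix $c\in(0,1]$. Chernoff's bound with $\lambda=\pm c\sqrt{s_{(l)}}/((1+\zeta)\Lambda v_l)$ and the second bound in (13) give
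$$\mathbb P\big(|\bar\xi|\ge c\sqrt{s_{(l)}}\big)\le\epsilon^{\,c^2(1+\eta/2)/(1+\zeta)-o(1)}.$$

Except with probability $o(\epsilon)$, we have $|\sqrt\epsilon\,g_i|\le\zeta\sqrt{s_{(l)}}/2$. Taking $c=1-2\zeta$ shows that a false alarm has probability $o(\epsilon)$. Taking $c=\zeta/2$ shows that a miss has probability $o(1)$ given $u_i=1$. This completes the induction, so each block has $o(\epsilon n_j)$ errors in expectation. ∎
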